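\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\I{{\mathbf I}}
\def\F{{\mathcal F}}
\def\B{{\mathcal B}}
\def\eps{\varepsilon}

\begin{document}

\title[Energy harvesting of unknown power]{Stability and instability of backoff rules for random multiple access with adaptive energy harvesting of unknown power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract.} In the model of Foss, Kim and Turlikov, waiting messages have unit batteries and share a source of power $c$. The stability threshold of ALOHA is then $ce^{-c}$. For Poisson input, we find how far this can be improved by messages that do not sense the channel, have no common clock and are inactive while uncharged. No improvement is possible if $c\le1$ or if energy is never discarded. An exponential backoff that discards energy, and does not know $c$, has a threshold of order $\log\log c/\log c$ as $c\to\infty$. No fixed rule in this class has a better order. The supremum of the input rates that one rule can sustain for all $c\in[1,K]$ is $(1+o(1))(\log\log K)^2/\log K$.

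\medskip
\noindent{\bf Keywords:} random multiple access; energy harvesting; exponential backoff; (in)stability; Foster criterion.
\end{quote}
}

\section{Introduction}

When many wireless devices draw energy from one source, the share of each falls as their number grows. Foss, Kim and Turlikov \cite{FKT} showed that this effect alone can stabilise ALOHA with infinitely many users. In their model, an empty battery is charged with probability $\min\{1,c/q\}$ per slot when $q$ messages are waiting. The system is stable for input rates $\lambda<ce^{-c}$ and unstable for $\lambda>ce^{-c}$. Rezler and Chebunin \cite{RC1,RC2} extended the analysis of ALOHA to unlimited batteries and to self-discharge.

The threshold $ce^{-c}$ is very sensitive to excess power: at $c=10$ it is below $0.0005$. A message that knew $c$ could throw the surplus away, but $c$ is a property of the source, and the protocol of \cite{FKT} does not use it. Some loss must be expected as $c\to\infty$, because the limit is the classical channel without energy constraints. There Aldous \cite{Ald} proved that binary exponential backoff is unstable at every positive rate, and Goldberg and Lapinskas \cite{GL2} proved that no backoff protocol is positive recurrent. To our knowledge, the size of the loss for finite $c$ has not been determined.

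In this paper, we determine it for Poisson input and for all protocols in which a message learns only the outcomes of its own transmissions, has no common clock, and can keep time only while charged. The exponential decay in $c$ can be replaced by $\log\log c/\log c$, and by nothing of larger order. When $c$ is known to lie in $[1,K]$, we find the best guaranteed rate together with its asymptotic constant. We also show that $ce^{-c}$ cannot be exceeded within this class if $c\le1$ or if energy is never discarded.

Several ideas come from the classical theory. Instability through a self-sustaining jam goes back to \cite{KM,Ald}. That a stable protocol cannot back off faster than exponentially was used in \cite{GL1}. Test functions containing the sum of reciprocal transmission probabilities appear in \cite{HLR}. The Poisson approximation at large backlog follows \cite{FKT}.

\section{The model}

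Time is divided into slots $t=0,1,\ldots$, and $q_t$ is the number of messages present at the start of slot $t$. Each message has a battery for one unit of energy. A slot has three stages. First, each empty battery independently receives a unit with probability
\[
\mu(q_t)=\min\{1,c/q_t\},\qquad c>0 .
\]
Next, some of the charged messages transmit, and thereby spend their units. If exactly one transmits, it leaves the system. Otherwise nobody leaves. Finally, $\xi_t$ new messages arrive with empty batteries. The $\xi_t$ are independent Poisson variables with mean $\lambda>0$.

A {\it rule} is an arbitrary probability distribution of a sequence
\[
(D_1,A_1),(D_2,A_2),\ldots,\qquad D_j\in\{0,1,2,\ldots\},\quad A_j\in\{0,1\}.
\]
Each message follows its own independent copy of the sequence until it leaves. If its $j$th unit arrives in slot $t$, the message keeps it until slot $t+D_j$. In that slot it transmits if $A_j=1$ and discards the unit if $A_j=0$. Put
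\[
S_j=A_1+\dots+A_j,\qquad N_k=\inf\{j: S_j=k\}\le\infty .
\]
A message that is still present after releasing $j$ units has collided $S_j$ times. So a rule may depend in any way on the message's past decisions and collisions. It cannot depend on the time spent waiting for energy, on energy offered to a full battery, or on the slot number.

ALOHA as in \cite{FKT} has $A_j\equiv1$ and i.i.d.\ geometric $D_j\ge1$. An ordinary backoff protocol has $A_j\equiv1$ and geometric $D_j$ with parameters depending on $j$. Our bookkeeping differs from that of \cite{FKT} in two details: we permit $D_j=0$, and we count new messages in $q_t$ at once.

Two rules will be used in the constructions. For $b\ge2$, the rule $\B(b)$ has $D_j\equiv0$, and a message that has collided $k$ times uses its next unit with probability $b^{-k}$ and discards it otherwise. The rule $\B(b,n)$ is the same with $b^{-\min\{k,n\}}$ in place of $b^{-k}$.

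The {\it word} of a message is the list of letters $(D_j,A_j)$ for the units it has received so far. The words and the remaining holding times of the messages present form a countable Markov chain. We write $\F_t$ for the history up to the start of slot $t$.

\section{Main results}

We call a rule {\it stable} at $(\lambda,c)$ if the empty state has a finite mean return time. We call it {\it unstable} if $q_t\to\infty$ a.s.\ from every initial state. Let
\[
\phi(c)=\max_{0\le x\le c}xe^{-x},
\]
so that $\phi(c)=ce^{-c}$ for $c\le1$ and $\phi(c)=e^{-1}$ for $c\ge1$.

\begin{theorem}\label{t1}
(I) Every rule is unstable if $\lambda>\phi(c)$.\\
(II) Every rule that never discards energy is unstable if $\lambda>ce^{-c}$.
\end{theorem}

\begin{theorem}\label{t2}
(I) Fix $b\ge2$ and $\theta\in(0,1)$. For all sufficiently large $c$, the rule $\B(b)$ is
\[
\text{stable if }\ \lambda\le(1-\theta)\frac{\log\log c}{\log_b c},
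\qquad
\text{unstable if }\ \lambda\ge(1+\theta)\frac{\log\log c}{\log_b c}.
\]
(II) For every rule there is a constant $C$ such that, for all sufficiently large $c$, the rule is unstable if $\lambda\ge C\log\log c/\log c$.
\end{theorem}

\begin{theorem}\label{t3}
Fix $\theta\in(0,1)$, let $K$ be sufficiently large, and put
\[
\lambda_K=\frac{(\log\log K)^2}{\log K}.
\]
(I) The rule $\B(b,n)$ with $b=(\log K)^{1-\theta}$ and $n=\lceil\log_bK\rceil$ is stable for all $c\in[1,K]$ and all $\lambda\le(1-\theta)^2\lambda_K$.\\
(II) If $\lambda\ge(1+\theta)\lambda_K$, then every rule, even one chosen with knowledge of $K$ and $\lambda$, is unstable at $(\lambda,1)$ or at $(\lambda,K)$.
\end{theorem}

\begin{remark}
The bound $\phi(c)$ is attained when $c$ is known. Let $D_j\equiv0$ and let the $A_j$ be i.i.d.\ with mean $\min\{1,1/c\}$. The drift of $q_t$ tends to $\lambda-\phi(c)$ as $q_t\to\infty$, so the Foster criterion gives stability for $\lambda<\phi(c)$.
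\end{remark}

\begin{remark}
It was noted in \cite{FKT} that the threshold of ALOHA does not depend on the transmission probability. By Theorem \ref{t1}(II), no other choice of holding times raises it either. In particular, rules that never discard energy can guarantee at most $Ke^{-K}$ for $c\in[1,K]$, against $(1+o(1))\lambda_K$ in Theorem \ref{t3}.
\end{remark}

\section{Auxiliary lemmas}

In this section the rule, $\lambda$ and $c$ are fixed. For a word $w$, let $p(w)$ be the probability that the sequence of a message begins with $w$. We consider only words with $p(w)>0$. Let $|w|$ be the length of $w$ and $S(w)$ the number of its letters with $A=1$. If $w\ne\emptyset$, let $(D(w),A(w))$ be its last letter, let $w^-$ be $w$ without that letter, and put $\pi_w=p(w)/p(w^-)$.

Let $T$ be a finite set of words that is closed under taking prefixes. Declare some of the initial messages {\it foreign}. A message is {\it tracked} if it is not foreign and its current word is in $T$. Let $n_w(t)$ be the number of tracked messages, charged or not, with word $w$ at the start of slot $t$. Define, with $0/0=0$,
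\[
g_w(t)=\frac{c\,n_w(t)}{q_t},\qquad f_w(t)=\pi_wg_{w^-}(t),\qquad
\Gamma(t)=\sum_{w\in T\setminus\{\emptyset\}}A(w)f_w(t).
\]
Note that $\Gamma\le\sum_wg_w\le c$. To each of the following counts in a slot we assign a rate. Here $w\in T$, and $w\ne\emptyset$ in the third and fourth lines.
\begin{center}
\begin{tabular}{l|l}
count & rate\\ \hline
arrivals & $\lambda$\\
units received by tracked messages with word $w$ & $g_w$\\
tracked messages whose word changes from $w^-$ to $w$ & $f_w$\\
$\I$(exactly one tracked message transmits, and its word is $w$) & $A(w)f_we^{-\Gamma}$\\
$\I$(no tracked message transmits) & $e^{-\Gamma}$
\end{tabular}
\end{center}

\begin{lemma}\label{l1}
Fix $T$ and $\eps>0$. For every initial state with $q_0$ sufficiently large, the following holds with probability at least $3/4$. For every line of the table and all $s\le t$ such that $q_r\ge\sqrt{q_0}$ for all $r<t$, the total count and the total rate over the slots $s,\ldots,t-1$ differ by at most $\eps(q_0+t)$.
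\end{lemma}

\begin{proof}
Let $X_r$ be the count minus the rate in slot $r$, and let $d$ be the largest holding time occurring in $T$. We first show that
\begin{equation}\label{lag}
|\E(X_r\mid\F_{r-2d})|\le\delta(q_{r-2d}),\qquad r\ge2d,
\end{equation}
for a non-random function $\delta(q)$ that tends to $0$ as $q\to\infty$.

Condition on $\F_{r-2d}$ and write $q=q_{r-2d}$. During the slots $r-2d,\ldots,r$, the mean total number of arrivals, received units and departures is at most $(2d+1)(\lambda+c+1)$. Hence the backlog and all the $n_w$ change by $O(1)$ in mean. A tracked message that is charged at the start of one of the slots $r-d,\ldots,r$ received its unit in slot $r-2d$ or later. So the number of such messages is also $O(1)$ in mean.

Therefore, in each of the slots $r-d,\ldots,r$, there are $n_v(r-2d)+O(1)$ uncharged tracked messages with word $v$. Given the past, each of them independently moves to a word $w$ with $w^-=v$ with probability $\pi_w\mu(q+O(1))$. This gives \eqref{lag} for the second and third lines, and the first line is trivial.

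Now apply the Poisson approximation of the multinomial law slot by slot. Up to $o(1)$ in total variation, uniformly in the state, the numbers of entries into the words $w\in T\setminus\{\emptyset\}$ in these $d+1$ slots are independent Poisson variables with means $f_w(r-2d)$. If $A(w)=1$, the tracked messages with word $w$ that transmit in slot $r$ are exactly those that entered $w$ in slot $r-D(w)$. This gives \eqref{lag} for the last two lines.

The second moments of the $X_r$ are bounded by a constant. Along each residue class modulo $2d+1$, the variables $X_r-\E(X_r\mid\F_{r-2d})$ are martingale differences. Apply Doob's inequality on the ranges $t\le2^jq_0$ and sum over $j\ge0$. With probability $1-O(1/q_0)$, the sum of these differences over $2d\le r<t$ is at most $\eps(q_0+t)/4$ in absolute value for all $t$. For large $q_0$ and $t$ as in the statement, the conditional means and the first $2d$ terms add at most another $\eps(q_0+t)/4$, with probability close to one. A sum over $s\le r<t$ is the difference of two sums starting from $0$.
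\end{proof}

\begin{lemma}\label{l2}
Suppose that for every $M$ there are even numbers $n_w$, $w\in T$, with sum greater than $c$ and with the following property. From every state consisting of $n_w$ uncharged messages with word $w$, for each $w\in T$, and at most $M$ foreign messages, $\P(q_t\to\infty)\ge1/2$. Then the rule is unstable.
\end{lemma}

\begin{proof}
Start with at most $M$ messages and call them foreign. Let $m=\sum n_w$ messages arrive in the first slot. Split them into pairs and assign the word $w$ to $n_w/2$ pairs. During a fixed number of further slots, require that nobody arrives, and that both members of each pair receive $|w|$ units, in the same prescribed slots, and draw the word $w$. All their transmissions then collide, so $\mu$ stays in $[c/(m+M),c/m]\subset(0,1)$. Thus we reach a state of the stated form with probability bounded below, uniformly in the initial state.

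It follows that $\P(q_t\to\infty\mid\F_r)$ is bounded away from zero on $\{q_r\le M\}$. By L\'evy's zero--one law, a.s.\ $q_r\le M$ for only finitely many $r$.
\end{proof}

The next lemma is our main criterion. Condition \eqref{c0} says that a transmission rate of at least $G$ sustains itself. Condition \eqref{c1} then says that the channel is jammed, and \eqref{c2} that the messages need more energy than the source gives. We use the convention $0^0=1$.

\begin{lemma}\label{l3}
Let $G\ge0$ and $\gamma=1-e^{-G}$. Assume that $G=0$ or
\begin{equation}\label{c0}
\lambda\sum_{k\ge1}\gamma^{k-1}\,\E\Big(\frac{c}{c+\lambda}\Big)^{N_k}>G .
\end{equation}
Then each of the following conditions implies instability:
\begin{gather}
(1+G)e^{-G}<\lambda,\label{c1}\\
\lambda\sum_{j\ge0}\E\gamma^{S_j}>c.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
For $\eta>0$ put
\[
z=\frac{c}{(1+\eta)(c+\lambda)},\qquad x_w=\lambda z^{|w|+1}\gamma^{S(w)}p(w).
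\]
The sum of $A(w)\pi_wx_{w^-}$ over all non-empty words equals $\lambda\sum_k\gamma^{k-1}\E z^{N_k}$. By monotone convergence, we can choose $\eta$ and $T$ so that
\begin{equation}\label{load}
\sum_{w\in T\setminus\{\emptyset\}}A(w)\pi_wx_{w^-}\ge G
\end{equation}
and, in case \eqref{c2}, also $\lambda\sum_{w\in T}\gamma^{S(w)}p(w)>c$. Further,
\[
(1+\eta)\sum_{w\in T}x_w\le\frac{(1+\eta)\lambda z}{1-z}<c .
\]
So, given $M$, we can choose the numbers $n_w$ in Lemma \ref{l2} with an arbitrarily large sum and with $g_w(0)\ge(1+\eta)x_w$ for all $w\in T$. We take $\eps$ small, then $q_0$ large, and work on the event of Lemma \ref{l1}.

Call a time $r$ {\it good} if $q_r\ge\sqrt{q_0}$ and $g_w(r)\ge x_w$ for all $w\in T$. Time $0$ is good. Assume that all $r<t$ are good. Then $\Gamma(r)\ge G$ for $r<t$, by \eqref{load}. A tracked message can leave only if no other tracked message transmits. Hence, for $s\le t$,
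\begin{equation}\label{flow}
n_w(t)-n_w(s)\ge\sum_{r=s}^{t-1}\big(i_w(r)-g_w(r)\big)-3\eps(q_0+t),
\end{equation}
where $i_\emptyset=\lambda$ and $i_w=\gamma^{A(w)}\pi_wg_{w^-}$ for $w\ne\emptyset$.

We first show that
\begin{equation}\label{grow}
q_t\ge\kappa(q_0+t)
\end{equation}
with $\kappa>0$ independent of $t$, $\eps$ and $q_0$. A departure requires a slot with at most one tracked transmission, and such slots have rate $(1+\Gamma)e^{-\Gamma}\le(1+G)e^{-G}$. This proves \eqref{grow} in case \eqref{c1}. In case \eqref{c2}, define, starting from the longest words,
\[
h_w=1+\sum_{v\in T:\ v^-=w}\gamma^{A(v)}\pi_vh_v .
\]
Then $h_\emptyset=\sum_{w\in T}\gamma^{S(w)}p(w)$, and
\[
\sum_{w\in T}h_w(i_w-g_w)=\lambda h_\emptyset-\sum_{w\in T}g_w\ge\lambda h_\emptyset-c>0 .
\]
Sum \eqref{flow}, for $s=0$, with weights $h_w$. Since $\sum h_wn_w(0)\ge q_0-M$ and $\sum h_wn_w(t)\le q_t\max h_w$, we get \eqref{grow} again. In particular, $q_t\ge\sqrt{q_0}$.

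Suppose now that $g_w(t)<x_w$ for some $w\in T$, so that $x_w>0$. Put
\[
y(r)=cn_w(r)-(1+\eta)x_wq_r .
\]
Then $y(0)\ge0$, while $y(t)<-\eta x_w\kappa(q_0+t)$ by \eqref{grow}. Let $s<t$ be the last time with $y(s)\ge0$. For $s<r<t$ we have $g_w(r)<(1+\eta)x_w$ and $i_w(r)\ge x_w/z$, whence
\[
c\big(i_w(r)-g_w(r)\big)\ge(1+\eta)x_w\lambda .
\]
For $r=s$ the same holds with $c^2$ subtracted on the right. Combining this with \eqref{flow} and $q_t-q_s\le\lambda(t-s)+\eps(q_0+t)$, we obtain
\[
y(t)\ge-c^2-4c\eps(q_0+t).
\]
For small $\eps$ and large $q_0$ this is a contradiction. Thus all times are good and \eqref{grow} holds for all $t$. Lemma \ref{l2} completes the proof.
\end{proof}

\begin{lemma}\label{l4}
(I) If a rule is not unstable at $(\lambda,c)$, then $\lambda\le1$ and $\E N_k\le c(4/\lambda)^k$ for all $k\ge1$.\\
(II) For every $\eps>0$ there is $n_0$, depending only on $\eps$, such that a rule is unstable at $(\lambda,c)$ whenever, for some $n\ge n_0$,
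\[
\E N_n\le\frac cn\qquad\text{and}\qquad\lambda\ge(1+\eps)\frac{\log n}{n}.
\]
\end{lemma}

\begin{proof}
At most one message leaves per slot, so every rule is unstable if $\lambda>1$. Let $\lambda\le1$.

(I) Condition \eqref{c2} with $G=0$ reads $\lambda\E N_1>c$. Hence $\E N_1\le c/\lambda$ and, by Jensen's inequality,
\[
\E\Big(\frac c{c+\lambda}\Big)^{N_1}\ge(1+\lambda/c)^{-c/\lambda}>e^{-1}.
\]
So \eqref{c0} holds with $G=\lambda/e$, for which $\gamma\ge\lambda/4$, and \eqref{c2} must fail for this $\gamma$. Since $S_j\le k-1$ for $0\le j<N_k$, we get $\lambda\gamma^{k-1}\E N_k\le c$.

(II) Take $G=(1+\eps/2)\log n$. For $k\le n$,
\[
\gamma^{k-1}\ge1-n^{-\eps/2},\qquad
\E\Big(\frac c{c+\lambda}\Big)^{N_k}\ge1-\frac{\lambda\E N_n}c\ge1-\frac1n .
\]
For large $n$, the first $n$ terms of the series give \eqref{c0}. Also $(1+G)e^{-G}<(\log n)/n$, which gives \eqref{c1}.
\end{proof}

\section{Proof of Theorem \ref{t1}}

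Let $a=\phi(c)$ in part (I) and $a=ce^{-c}$ in part (II), and put $\kappa=\frac12\min\{1,\lambda-a\}$. Constants in $O(\cdot)$ below depend only on $\lambda$ and $c$.

Fix a small $\delta>0$, an integer $J>c/\delta$ and a finite set $T_J$ of words of length $J$ with total probability above $1-\delta$. Let $T$ consist of these words and all their prefixes. Start with a large even number $m$ of messages with the empty word and at most $M$ foreign messages. By the strong law of large numbers, with probability at least $3/4$ the following holds for all $k\ge m$: among the first $k$ non-foreign messages, at most $2\delta k$ have sequences that do not begin with a word of $T_J$. We work on the intersection of this event with the event of Lemma \ref{l1} for $\eps=\delta/|T|$.

We prove by induction that $q_t\ge\kappa(q_0+t)$. Assume this for all earlier times. Let $U_r$ be the number of messages, including departed ones, that have been untracked at some moment up to the start of slot $r$. Such a message is foreign, or its sequence does not begin with a word of $T_J$, or it has received $J$ units while tracked. Tracked messages receive units at total rate at most $c$. Therefore, for large $m$,
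\[
U_r=O(\delta)(q_0+r),\qquad r\le t .
\]
Counting tracked and untracked departures separately, we get
\begin{equation}\label{count}
q_t\ge q_0+\lambda t-\sum_{r<t}\Gamma(r)e^{-\Gamma(r)}-O(\delta)(q_0+t).
\end{equation}

In part (I), $\Gamma e^{-\Gamma}\le a$ because $\Gamma\le c$. In part (II), $\Gamma e^{-\Gamma}\le a+(c-\Gamma)$ because $xe^{-x}$ is $1$-Lipschitz on $[0,\infty)$. As $A(w)=1$ for all $w\ne\emptyset$,
\[
c-\Gamma(r)=\Big(c-\sum_wg_w(r)\Big)+\Big(\sum_wg_w(r)-\sum_{w\ne\emptyset}f_w(r)\Big).
\]
The first bracket is at most $cU_r/q_r=O(\delta)$. The sum of the second over $r<t$ is, up to $2\delta(q_0+t)$, the number of tracked messages whose word has left $T$. This number is at most $U_t$.

In both parts, \eqref{count} gives $q_t\ge(2\kappa-O(\delta))(q_0+t)$. For small $\delta$ this completes the induction, and Lemma \ref{l2} applies. \qed

\section{Proof of Theorem \ref{t2}}

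We prove stability first. Under $\B(b)$, call the number $k_i$ of collisions of message $i$ its {\it level}. Given the state, the messages transmit independently with probabilities $p_i=\mu(q)b^{-k_i}$. Put
\[
u=q\mu(q)=\min\{q,c\},\qquad\rho=\prod_i(1-p_i),\qquad W=\sum_ib^{k_i}.
\]
Let $\sigma$ be the probability of a success, and let $\E\Delta$ denote the mean one-step increment from the given state. Then
\begin{equation}\label{basic}
\sigma\ge\rho\sum_ip_i\ge\rho(1-\rho),\qquad
\E\Delta W\le\lambda+u\big(b(1-\rho)-1\big).
\end{equation}
Indeed, a transmission of message $i$ collides with some probability $\gamma_i\le1-\rho$, and this message contributes $p_ib^{k_i}(b\gamma_i-1)=\mu(q)(b\gamma_i-1)$ to $\E\Delta W$.

Let $\lambda\le(1-\theta)\log\log c/\log_bc$. Limits below are taken as $c\to\infty$, uniformly in such $\lambda$. Let $l$ be the least integer with $b^l\ge(\log c)^2$, and put
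\[
G'=\sum_{i:\,k_i<l}p_i,\qquad G''=\sum_{i:\,k_i\ge l}p_i,\qquad G_*=(1-\theta/2)\log\log c .
\]
We control $G''$ by a large deviation bound and $G'$ by a test function.

\begin{lemma}\label{l5}
For the chain started from the empty state,
\[
\sup_{t\ge c}\P(G''_t>G_*)=o(1/c).
\]
\end{lemma}

\begin{proof}
Put $Q_r=\max\{q_r,c\}$, so that $\mu(q_r)=c/Q_r$. Fix $\eps\in(0,1/3)$ so small that $\alpha=(1+\eps)/(1-2\eps)$ satisfies $\alpha(1-\theta)<1-3\theta/4$. For integers $m\in[\eps c,t]$, let
\[
E_m=\{(1-2\eps)m\le\eps Q_r\le(1+\eps)m\ \text{ for all }t-m\le r\le t\}.
\]

We first show that some $E_m$ occurs with probability $1-o(1/c)$. Outside an event of probability at most $\sum_{m\ge\eps c}(e\lambda)^m=o(1/c)$, for each such $m$ at most $m$ messages arrive in the slots $t-m,\ldots,t-1$. Then any two of $Q_{t-m},\ldots,Q_t$ differ by at most $m$. Take the least $m\ge0$ with $m\ge\eps Q_{t-m}$. It lies in $[\eps c,t]$ because $Q_0=c$. By minimality, $\eps Q_{t-m+1}>m-1\ge(1-\eps)m$ for large $c$. Hence $E_m$ occurs.

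Now fix $m$. On $E_m$, the charging probability stays between
\[
\mu_-=\frac{\eps c}{(1+\eps)m}\le1\qquad\text{and}\qquad\mu_+=\alpha\mu_-\le\frac cm .
\]
Realise the chain with independent uniform variables $U_{r,i}$, so that message $i$ transmits in slot $r$ if $U_{r,i}<\mu(q_r)b^{-k_i}$. Give each message that is present at time $t-m$, or arrives between then and time $t$, an auxiliary level $\widehat k_i$. It starts from $0$ at time $t-m$ or on arrival, and increases by one whenever $U_{r,i}<\mu_-b^{-\widehat k_i}$, whether or not the message has left. The auxiliary levels evolve independently. On $E_m$, induction gives $\widehat k_i\le k_i$ for every message present. Hence, on $E_m$,
\[
G''_t\le\Sigma:=\mu_+\sum_ib^{-\max\{\widehat k_i(t),\,l\}} .
\]

Let $\widehat k(a)$ be an auxiliary level after $a$ steps, and let $y_a=\E b^{-\widehat k(a)}$. By Jensen's inequality, $y_{a+1}\le y_a-\mu_-y_a^2/2$. So $1/y_{a+1}\ge1/y_a+\mu_-/2$ and $y_m\le2/(\mu_-m)$. Moreover,
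\[
\mu_-\sum_{a<m}y_a=\E\widehat k(m)\le\log_b\E b^{\widehat k(m)}=\log_b\big(1+(b-1)\mu_-m\big)\le\log_b(bc).
\]
Condition on $\F_{t-m}$, on the event $q_{t-m}\le(1+\eps)m/\eps$. Then, for large $c$,
\[
\E\Sigma\le\mu_+\Big(q_{t-m}y_m+\lambda\sum_{a<m}y_a\Big)
\le\alpha\Big(\frac4\eps+\lambda\log_b(bc)\Big)\le\Big(1-\frac{3\theta}4\Big)\log\log c .
\]
The terms of $\Sigma$ are independent and lie in $[0,h]$, where $h=\mu_+b^{-l}$. There is a fixed number of them from time $t-m$ and a Poisson number from each slot. Therefore $\E e^{\delta\Sigma/h}\le\exp\{(e^\delta-1)\E\Sigma/h\}$ for $\delta>0$. Choose $\delta$ with $\delta(1-\theta/2)>(e^\delta-1)(1-3\theta/4)$. For large $c$, Markov's inequality gives
\[
\P(E_m,\ G''_t>G_*)\le e^{-1/h}\le\exp\{-m(\log c)^2/c\}.
\]
The sum over $m\ge\eps c$ is $O(c\,e^{-\eps(\log c)^2})=o(1/c)$.
\end{proof}

Put $\beta=(\log c)^{-1+\theta/4}$ and
\[
F=\sum_{j=1}^q\min\{j,c\},\qquad Z=\sum_i(l-k_i)^+,\qquad V=F+\beta W+2\beta b\,uZ .
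\]
Let $q\ge1$, so that $u\ge1$. A success lowers $F$ by $u$, and the $j$th arrival of the slot raises it by at most $u+j$. Hence
\[
\E\Delta F\le-u\sigma+\lambda u+\lambda+\lambda^2/2\le u(3\lambda-\sigma).
\]
Let $Z'$ be the value of $Z$ after the transmissions and before the $\xi$ arrivals. Then $Z'\le lq$ and $\E Z'\le Z-G'$. The new value of $uZ$ is at most $(u+\xi\I(q<c))(Z'+l\xi)$, and $\xi$ is independent of $Z'$. Hence
\[
\E\Delta(uZ)\le-uG'+2\lambda lu+l(\lambda+\lambda^2)\le u(4\lambda l-G').
\]
Since $\lambda=o(\beta)$ and $\lambda l\to0$, these bounds and \eqref{basic} give, for large $c$,
\[
\E\Delta V\le u\Big(-\frac\beta2+\big[(1-\rho)(\beta b-\rho)-2\beta bG'\big]\Big).
\]
The square bracket never exceeds $\beta b$, and it is non-positive if $G'\ge1/2$. It is also non-positive if $G'<1/2$ and $G''\le G_*$, because then
\[
\rho\ge(1-G')\exp\Big\{-\frac{G''}{1-b^{-l}}\Big\}\ge\frac13(\log c)^{-1+\theta/2}\ge\beta b .
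\]
So, for a finite constant $C_0$ and all states,
\[
\E\Delta V\le-\beta/2+\beta bc\,\I(G''>G_*)+C_0\I(q=0).
\]
Start from the empty state, take expectations and sum over time. Since $V\ge0$, Lemma \ref{l5} yields, for large $c$,
\[
\liminf_{t\to\infty}\frac1t\sum_{r<t}\P(q_r=0)\ge\frac\beta{4C_0}>0 .
\]
Thus the empty state is positive recurrent, and stability is proved.

We turn to instability. Suppose that a rule satisfies $\E N_k\le C_1B^k$ for all $k$, with some $B>1$. Fix $\eps\in(0,1)$ and take $n=\lfloor(1-\eps)\log_Bc\rfloor$. For large $c$ we have $\E N_n\le C_1c^{1-\eps}\le c/n$. By Lemma \ref{l4}(II), the rule is unstable for
\[
\lambda\ge(1+\eps)\frac{\log n}n=\Big(\frac{1+\eps}{1-\eps}+o(1)\Big)\frac{\log\log c}{\log_Bc}.
\]
For $\B(b)$ we have $\E N_k=1+b+\dots+b^{k-1}\le b^k$, which completes part (I).

In part (II), there is nothing to prove if the rule is unstable at every $(\lambda,c)$. Otherwise it is not unstable at some $(\lambda_0,c_0)$, and Lemma \ref{l4}(I) gives the required bound with $C_1=c_0$ and $B=4/\lambda_0$. \qed

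\section{Proof of Theorem \ref{t3}}

We again begin with stability. Levels are now capped at $n$, and \eqref{basic} remains true. Let $m_j$ be the number of messages of level $j$. For $q\ge c$, put
\[
r_j=cb^{-j},\qquad g_j=\frac{r_jm_j}q,\qquad G=\sum_{j=0}^ng_j ,
\]
so that $G$ is the mean number of transmissions. Let
\[
R=\sqrt{\log\log K},\qquad G_*=(1-\theta/2)\log\log K,\qquad\gamma=1-e^{-G_*}.
\]
Let $J$ be the number of levels with $r_j>R$. Then $J\le n$ because $r_n\le1$, and $\sum_{j\ge J}g_j\le R$. Define
\[
a_{-1}=\lambda,\qquad a_j=\frac{a_{j-1}}{1-2/r_j},\quad0\le j<J .
\]
Since $\sum_{j<J}1/r_j\le2/R$, we have $a_j\le(1+O(1/R))\lambda$. Also $\lambda n\le(1-\theta)\log\log K+1$, while $\lambda e^{G_*}$ and $\lambda be^R$ tend to $0$ as $K\to\infty$. Hence, for large $K$ and all $c$ and $\lambda$ in part (I),
\begin{equation}\label{par}
\sum_{j<J}a_j+R<G_*,\qquad\sum_{j<J}\gamma^ja_j<1,\qquad3\lambda b<e^{-R-1}.
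\end{equation}

Now fix $K$, $c$ and $\lambda$. Below, $o(1)$ refers to $q\to\infty$. Let $y_1,\ldots,y_{2J+1}$ be the following linear functions of the state, in this order:
\[
m_j-\frac{a_jq}{r_j}\ \ (0\le j<J);\qquad
m_j-\frac{\gamma^ja_jq}{r_j}\ \ (0\le j<J);\qquad
q+\frac{3\lambda}cW .
\]
We claim that there is $\delta>0$ such that, for every $H>0$, all sufficiently large $q$ and every $i$,
\begin{equation}\label{lex}
y_1,\ldots,y_{i-1}\le H,\quad y_i\ge0\qquad\Longrightarrow\qquad\E\Delta y_i\le-\delta .
\end{equation}
To see this, note that $\E\Delta q\ge-1$, that $\rho=e^{-G}+o(1)$, and that
\[
\E\Delta m_0=\lambda-g_0,\qquad\E\Delta m_j\le(1-\rho)g_{j-1}-g_j\quad(1\le j<n).
\]

For the function of level $j$ in the first group, the assumptions give $g_j\ge a_j$ and, if $j\ge1$, $g_{j-1}\le a_{j-1}+o(1)$. Its drift is at most
\[
a_{j-1}-a_j+a_j/r_j+o(1)=-a_j/r_j+o(1).
\]
For the second group, the bounds on the first group and \eqref{par} give $1-\rho\le\gamma$ for large $q$. The same calculation then bounds the drift by $-\gamma^ja_j/r_j+o(1)$. For the last function, the bounds on the second group and \eqref{par} give $G\le R+1$ and $\rho\ge3\lambda b$ for large $q$. By \eqref{basic} and $c\ge1$, its drift is at most
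\[
-2\lambda+3\lambda^2+(1-\rho)(3\lambda b-\rho)\le-\lambda .
\]
This proves \eqref{lex}.

The numbers of arrivals and transmissions have bounded second moments. So $\E|\Delta y_i|\le C$ and $\E(\Delta y_i)^2\le C$ in all states, for some $C$. Choose positive weights $M_{2J+1},\ldots,M_1$ in turn so that $\delta M_i\ge2+C\sum_{j>i}M_j$. Let $H=C\sum_iM_i$, and put
\[
\psi(y)=\int_0^{y^+}\min\{1,x/H\}\,dx,\qquad L=\sum_iM_i\psi(y_i)\ge0 .
\]
As $\psi'$ is $(1/H)$-Lipschitz,
\[
\E\Delta L\le\sum_jM_j\psi'(y_j)\,\E\Delta y_j+\frac12 .
\]
For large $q$ there is a first index $i$ with $y_i>H$, because $y_{2J+1}\ge q$. By \eqref{lex}, the terms with $j<i$ are non-positive and the $i$th term is at most $-\delta M_i$. The later terms sum to at most $C\sum_{j>i}M_j$. Hence $\E\Delta L\le-1$ outside a finite set of states, and the drift is finite on that set.

The empty state is accessible from every state. Indeed, in the absence of arrivals all messages of level $0$ may transmit at once. After that all transmission probabilities lie in $(0,1)$, and the messages may leave one at a time. The Foster criterion (see, e.g., \cite{FK}) now gives part (I).

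For part (II), let $\lambda\ge(1+\theta)\lambda_K$ and suppose that the rule is not unstable at $(\lambda,1)$. By Lemma \ref{l4}(I), $\E N_k\le(4/\lambda)^k\le(\log K)^k$ for all $k$. Choose $\eps\in(0,1)$ with $(1+\eps)/(1-\eps)<1+\theta$, and now let
\[
n=\Big\lfloor(1-\eps)\frac{\log K}{\log\log K}\Big\rfloor .
\]
For all $K$ above a bound that depends only on $\theta$,
\[
\E N_n\le K^{1-\eps}\le\frac Kn,\qquad
(1+\eps)\frac{\log n}n\le(1+\theta)\lambda_K\le\lambda .
\]
By Lemma \ref{l4}(II), the rule is unstable at $(\lambda,K)$. \qed

\section{Conclusion}

For Poisson input, the threshold $ce^{-c}$ of \cite{FKT} is optimal among all rules when $c\le1$, and among all rules that never discard energy for every $c$. Discarding energy removes its exponential decay, but a loss remains when $c$ is unknown. A message that must work with a weak source cannot reduce its attempts faster than exponentially. With a strong source, the same message then makes enough attempts to sustain a jam. Theorems \ref{t2} and \ref{t3} show that exponential backoff balances the two effects in an asymptotically optimal way.

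The instability results use the assumption that an uncharged message is inactive. They do not cover messages that measure their charging times, share a clock, sense the channel or store several units. How much each of these abilities helps is left open.

\end{document}
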